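# Sharp bounds and efficient inference for network quantile effects of a program under peer effects and shared context

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatments within a cluster can be dependent because individuals influence one another or because they share an unobserved context. These two sources respond differently to a program that multiplies everyone's odds of treatment by $\delta$. We find the identified set for the effects of such a program on outcome quantiles under partial interference. The result holds for every cluster size, with or without unmeasured confounding and strategic complementarity, and the sharp bounds are values of an explicit quadratic program. We also determine what the cluster-level incremental propensity score policy (CPS) says about the program. Up to a slack that is free of the cluster size, the program can produce a law if and only if that law is no farther from the CPS, in likelihood ratio, than the factual law is. In large clusters with weakly dependent treatments, it can reproduce the CPS at every level between 1 and a sharp threshold, which is about $\delta^2$ for $\delta$ near 1. The bounds that allow arbitrary confounding have an efficient estimator that needs no overlap or margin condition, and confidence limits that are valid in finite samples for any nuisance learner.

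## 1 Introduction

### 1.1 Background and motivating research question

Causal effects under partial interference compare policies for allocating treatment within a cluster (Hudgens and Halloran, 2008). In observational studies, a common policy multiplies the odds of treatment by a constant $\delta$ (Kennedy, 2019). Earlier versions for clusters either treat individuals as independent (Lee et al., 2025) or shift the intercept of a parametric random effects model (Papadogeorgou et al., 2019; Barkley et al., 2020). Cheng and Li (2026) avoided both restrictions with the CPS, which tilts the joint law of the treatment vector. They developed efficient estimators of its effects on quantiles, and used them to study how changing the odds of smoking among friends would affect grades. They left sensitivity to unmeasured confounding as an open problem.

An actual anti-smoking program acts on individuals, and its reach depends on why friends smoke together. Peer effects amplify the program, whereas a shared context, such as the neighborhood, does not. Separating the two is a classical identification problem (Manski, 1993). The CPS tilts all of the observed dependence, as though the program could also change the context. This gap remains even when the context has no direct effect on outcomes. Our question is what the data reveal about the program itself, and how the answer relates to the CPS.

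Existing sensitivity analyses address different questions. Levis et al. (2024), Shen et al. (2026) and Huang et al. (2026) bound the effects of policies whose treatment law is identified from the observed data. Agniel et al. (2026) bound an incremental effect for a vector of treatments, and leave open an analysis that preserves its interpretation as an intervention. Under interference, VanderWeele et al. (2014) and Ortyashov and Ghassami (2025) give bias formulas. To our knowledge, sharp bounds are not available when the intervention acts on the unobserved assignment mechanism, so that the counterfactual treatment law is itself unknown.

### 1.2 Our contributions

First, we characterize the identified set of the counterfactual law and obtain sharp bounds on network quantile effects (Theorem 1). Neither the context nor the within-cluster interference is modeled. Complementarity, ignorability and knowledge about uptake can be added in any combination, and the bounds remain sharp.

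Second, we locate the CPS within this set. We give a criterion that decides, up to a constant slack, which laws the program can produce (Theorem 2). It yields a sharp threshold in large clusters (Corollary 1). When treatments are strongly dependent, we give the limiting sharp bounds under a cap on peer influence (Theorem 3).

Third, we show that the bounds allowing arbitrary confounding are smooth functionals, and we construct efficient estimators with finite-sample validity (Theorem 4).

Several ideas come from other fields. Without complementarity, choosing the least favorable context is a Bayesian persuasion problem with heterogeneous priors (Alonso and Câmara, 2016). That two-point signals suffice in such problems is known (Rayo and Segal, 2010; Kolotilin et al., 2025), and so is a general duality theory (Dworczak and Kolotilin, 2024). To our knowledge, the quadratic form of the dual and the reduction under complementarity are new. Proposition 1(b) is a version of a theorem of Kartik et al. (2021). Theorem 2 parallels the work inequalities and thermo-majorization of statistical physics (Jarzynski, 1997; Horodecki and Oppenheim, 2013). Obtaining valid inference from feasible dual solutions follows Dorn et al. (2025) and Ji et al. (2023). All proofs are in the Appendix.

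## 2 Problem setup

### 2.1 Data structure and notations

We observe $n$ independent copies of $O=(X,A,Y)$. Here $A\in\{0,1\}^M$ and $Y\in\mathbb R^M$ collect the treatments and outcomes in a cluster, and the covariates $X$ include the cluster size $M$. Except in Section 4, $M\le\bar M$. Let $s(a)=\sum_j a_j$ and $S=s(A)$. Vectors are ordered coordinatewise.

Let $Y(a)$ be the vector of potential outcomes under $a$, and let $U$ be an unobserved context in an arbitrary standard Borel space. Write
$$\pi_U(a)=\mathbb P(A=a\mid X,U),\qquad \pi(a)=\mathbb P(A=a\mid X).$$

**Assumption 1.** (Consistency and latent ignorability) $Y=Y(A)$ and $Y(\bullet)\perp A\mid X,U$.

The independence holds automatically for $U=Y(\bullet)$, so it allows arbitrary confounding.

### 2.2 Network quantile effects of a program

For a mass function $r$, define its tilt by $T_\delta r(a)\propto\delta^{s(a)}r(a)$. The CPS is $T_\delta\pi$. We take $\delta>1$, since the other case follows by exchanging the treatment labels.

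**Definition 1** (Program). Under the program, the treatment vector $A^\delta$ has law $T_\delta\pi_U$ given $\{X,U,Y(\bullet)\}$. Let $J$ be an independent uniform draw from $\{1,\dots,M\}$. For $t\in\{0,1\}$, put
$$F^{(\star)}_\delta(\theta)=\mathbb P\{Y_J(A^\delta)\le\theta\},\qquad F^{(t)}_\delta(\theta)=\mathbb P\{Y_J(t,A^\delta_{-J})\le\theta\}.$$
For $t\in\{\star,0,1\}$ and $q\in(0,1)$, let $Q^{(t)}_\delta(q)=\inf\{\theta:F^{(t)}_\delta(\theta)\ge q\}$.

If $\pi_U>0$, then $T_\delta\pi_U$ is the only law that multiplies by $\delta$ each person's odds of treatment given the peers' treatments, the covariates and the context (Besag, 1974). It is the new stationary law when individuals who revise their choices by logit best responses receive a subsidy of $\log\delta$ (Blume, 1993). Nakajima (2007) uses such dynamics to model youth smoking. The program equals the CPS when $U$ is constant, and it equals the intercept shift when $U$ is a logistic random intercept.

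As in Cheng and Li (2026), the overall, spillover and direct quantile effects are $Q^{(\star)}_\delta-Q^{(\star)}_1$, $Q^{(t)}_\delta-Q^{(t)}_1$ for $t\in\{0,1\}$, and $Q^{(1)}_\delta-Q^{(0)}_\delta$.

### 2.3 Example restrictions

The next three assumptions are optional.

**Assumption 2.** (Complementarity) $\pi_U$ is log-supermodular: $\pi_U(a\vee b)\,\pi_U(a\wedge b)\ge\pi_U(a)\,\pi_U(b)$.

**Assumption 3.** (Ignorability) $Y(\bullet)\perp(A,U)\mid X$, and $\pi>0$.

**Assumption 4.** (Uptake) $\mathbb E\,\ell(X,S^\delta)\ge\rho$, where $S^\delta=s(A^\delta)$, the bounded function $\ell$ takes values in $\mathbb R^k$, and $\ell$ and $\rho$ are known.

Assumption 2 says that treating one person never lowers another person's odds. Assumption 3 says that the context affects outcomes only through treatment. Assumption 4 encodes information such as a lower bound on coverage from a pilot that recorded only treatments.

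## 3 Identification

### 3.1 The identified set

For a fixed threshold $\theta$, we summarize a cluster by a finite *state* $W$ with a *value* $\mu(X,W)$.

- Without Assumption 3, the target is $F^{(\star)}_\delta(\theta)$. Take $W=(A,N_\theta)$ and $\mu=N_\theta/M$, where $N_\theta=\sum_j\mathbb I(Y_j\le\theta)$. If Assumption 2 is not imposed, $W=(S,N_\theta)$ suffices.
- With Assumption 3, take $W=A$ and let $m_j(a)=\mathbb P(Y_j\le\theta\mid A=a,X)$. Use $\mu=M^{-1}\sum_jm_j(a)$ for $t=\star$, and $\mu=M^{-1}\sum_jm_j(t,a_{-j})$ for $t\in\{0,1\}$.

In each case the target equals $\mathbb E\mu(X,W^\delta)$, where $W^\delta$ is the state under the program.

Fix $X$. Let $p=p_X$ be the conditional mass function of $W$, and put $\xi(w)=\delta^{s(w)}$, where $s(w)$ is the number treated in state $w$. An *edge* is an ordered pair of states $e=(w,w')$ with $\xi(w)<\xi(w')$. When Assumption 2 is imposed, we also require that their treatment vectors satisfy $a(w)\le a(w')$. A prime denotes evaluation at $w'$.

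Let $\mathcal H(p)$ be the set of laws $H=p+\sum_ef_e(\mathbf 1_{w'}-\mathbf 1_w)$ for which there are masses $r_e,r_e'\ge0$ satisfying, for all $e$ and $w$,
$$0\le f_e\le g_e(r_e,r'_e):=\frac{(\xi'-\xi)\,r_er_e'}{\xi r_e+\xi'r_e'},\qquad \sum_{e\text{ leaving }w}r_e+\sum_{e\text{ entering }w}r_e'\le p(w). \tag{1}$$
We set $g_e(0,0)=0$. The quantity $g_e$ is the mass that the program moves from $w$ to $w'$ in a context made of mass $r_e$ at $w$ and $r'_e$ at $w'$.

Define $c_e=\{(\mu'-\mu)_+(1/\xi-1/\xi')\}^{1/2}$ and
$$V(p,\mu)=\min_{\omega\ge0}\Big\{\sum_wp(w)\xi(w)\omega(w)^2:\ \omega(w)+\omega(w')\ge c_e\text{ for every edge }e\Big\}. \tag{2}$$
Finally, let $\Psi(\mu)=\mathbb E[\mu(X,W)+V\{p_X,\mu(X,\cdot)\}]$.

**Theorem 1.** (Sharp identification) *Impose Assumption 1 and any subset of Assumptions 2 and 3.*

*(a) A kernel $H_X$ is the law of $W^\delta$ given $X$, in some model that satisfies these assumptions and generates the observed law, if and only if $H_X\in\mathcal H(p_X)$ almost surely.*

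*(b) For every $\mu$, $\ \max_{H\in\mathcal H(p)}\sum_wH(w)\mu(w)=\sum_wp(w)\mu(w)+V(p,\mu)$.*

*(c) The identified set of the target is $[\underline F(\theta),\overline F(\theta)]=[-\Psi(-\mu),\Psi(\mu)]$. If Assumption 4 is also imposed and can be satisfied, the endpoints become*
$$\overline F(\theta)=\inf_{\lambda\ge0}\Psi\{\mu+\lambda^\top(\ell-\rho)\},\qquad \underline F(\theta)=-\inf_{\lambda\ge0}\Psi\{-\mu+\lambda^\top(\ell-\rho)\}.$$
*In both cases, the greatest lower bound and least upper bound for the $q$-th quantile are*
$$\underline Q=\inf\{\theta:\overline F(\theta)\ge q\},\qquad \overline Q=\inf\{\theta:\underline F(\theta)\ge q\}.$$

The quantiles at $\delta=1$ are identified, so part (c) gives sharp bounds on the overall effect and, under Assumption 3, on the spillover effects. Under Assumption 3 the state does not depend on $\theta$ or $t$. Part (a) then describes all three quantile curves jointly, and hence the direct effect.

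**Remark 1.** (Degenerate contexts) The extremal contexts have at most two states, but the bounds do not depend on allowing this. If $\pi>0$, the bounds $-\Psi(-\mu)$ and $\Psi(\mu)$ under Assumption 2 are approached by models in which every $\pi_U$ is a strictly positive Ising law with nonnegative pairwise interactions.

**Example 1.** Let $M=1$ and $p_{ay}=\mathbb P(A=a,N_\theta=y\mid X)$. Under arbitrary confounding, the sharp bounds are
$$-\mathbb E\,\frac{(\delta-1)p_{01}p_{10}}{p_{01}+\delta p_{10}}\ \le\ F^{(\star)}_\delta(\theta)-F^{(\star)}_1(\theta)\ \le\ \mathbb E\,\frac{(\delta-1)p_{00}p_{11}}{p_{00}+\delta p_{11}}.$$

**Example 2.** Let $M=2$ and $\delta=2$, and let the observed treatments be independent fair coins. For the probability that both individuals are treated, (2) becomes
$$\min_z\{(\sqrt3/2-z)^2/4+(1/2-z)^2+z^2\}=(11-2\sqrt3)/36.$$
The identified set is $[1/4,(10-\sqrt3)/18]\approx[0.250,0.459]$, with or without Assumptions 2 and 3. The CPS gives $4/9\approx0.444$. Thus, even with independent observed treatments and no confounding, the CPS need not describe the program or bound its effect.

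### 3.2 When does the CPS describe the program?

Let $Z_0=\mathbb E(\delta^S\mid X)$. The distribution function that Cheng and Li (2026) estimate for the overall effect is $F_{\rm CPS}(\theta)=\mathbb E\{\delta^SN_\theta/(MZ_0)\}$.

**Proposition 1.** *Suppose that Assumption 1 holds.*

*(a) Let $\kappa(X)=Z_0\,\mathbb E(\delta^{-S^\delta}\mid X)-1$. Then $\kappa\ge0$, with equality almost surely if and only if $A^\delta$ follows the CPS given $X$. Moreover,*
$$\sup_\theta|F^{(\star)}_\delta(\theta)-F_{\rm CPS}(\theta)|\le\tfrac12\,\mathbb E\sqrt{\kappa(X)}.$$

*(b) Suppose that $U$ is a real vector and that, given $X$, $(U,A)$ has a log-supermodular density with respect to a product measure. For every nondecreasing $\mu$, the value $\mathbb E\{\mu(A^\delta)\mid X\}$ lies between its factual and CPS values. Both ends are attainable.*

Part (a) does not assume ignorability. A single uptake moment bounds the bias of the CPS functional for every outcome.

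Without Assumption 4 the bounds always contain the null effect, because the context may determine treatment. Imposing only Assumptions 1 and 4, with $\ell=-\delta^{-S}$, gives a one-parameter family of sharp bounds. By part (a), they shrink to $F_{\rm CPS}$ as $\rho$ increases to $-\mathbb E(1/Z_0)$. This is a sensitivity analysis for the overall quantile effect of Cheng and Li (2026), read as the effect of a program.

Part (b) applies when a higher context raises everyone's odds. If Assumption 3 also holds and the $m_j$ are all monotone in $a$ in a common direction, the program's overall and spillover quantile effects lie between zero and those of the CPS.

## 4 The identified set in large clusters

### 4.1 An information criterion

In this section we fix $X$ and do not impose Assumption 4. Let $\tilde p=T_\delta p$ be the law of the state under the CPS. For $H\ll p$, define $\iota_H(w)=\log\{H(w)/\tilde p(w)\}$.

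The program can be viewed as one step of a Markov chain: draw $U$ given the state, then redraw the state from its tilted law given $U$. The CPS is a stationary law of this chain. Hence the program cannot move farther from the CPS. The next theorem shows that this is essentially the only constraint.

Call a coupling of $W\sim p$ and $W'\sim H$ *admissible* if $a(W)\le a(W')$ almost surely. When Assumption 2 is not imposed, every coupling is admissible.

**Theorem 2.** (Attainable laws) *For every $M$, every $p$ and every law $H\ll p$, the following hold.*

*(a) If $H\in\mathcal H(p)$, then ${\rm KL}(H\|\tilde p)\le{\rm KL}(p\|\tilde p)$, and some admissible coupling satisfies*
$$\mathbb P\{\iota_H(W')>\iota_p(W)+u\}\le e^{-u/2}\quad\text{for all }u>0.$$

*(b) Conversely, suppose that for some $u>0$ an admissible coupling satisfies*
$$\mathbb P\{\iota_H(W')>\iota_p(W)-u\}\le\epsilon.$$
*Then $H$ is within total variation distance $\epsilon+4e^{-u/2}$ of $\mathcal H(p)$.*

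The constants do not depend on $M$, $p$ or $\delta$. In large clusters the log likelihood ratios are typically of order $M$, so the gap between (a) and (b) is negligible.

### 4.2 Weakly dependent treatments

Take $W=A$ and a sequence of treatment laws $\pi_M$. Suppose that $M^{-1}\log\mathbb Ee^{vS}\to\Lambda(v)$ for all real $v$, where $\Lambda$ is differentiable and strictly convex. This covers independent treatments whose probabilities have a limiting empirical distribution on $(0,1)$.

Put $h=\log\delta$ and
$$K(v)=\Lambda(h)-\Lambda(v)-(h-v)\Lambda'(v).$$
This is the limiting divergence per person of $T_{e^v}\pi_M$ from $T_\delta\pi_M$. Let $v^*>h$ solve $K(v^*)=K(0)$, with $v^*=\infty$ if there is no solution, and put $\delta^*=e^{v^*}$.

**Corollary 1.** (Sharp threshold) *If Assumption 2 is imposed, suppose that each $\pi_M$ is log-supermodular. As $M\to\infty$,*
$$\min_{H\in\mathcal H(\pi_M)}{\rm TV}(H,T_{\delta'}\pi_M)\ \to\ \begin{cases}0,&1\le\delta'<\delta^*,\\ 1,&\delta'<1\text{ or }\delta'>\delta^*.\end{cases}$$
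*Uniformly over $\mathcal H(\pi_M)$, the distance from $S^\delta/M$ to $[\Lambda'(0),\Lambda'(v^*)]$ tends to zero in probability, where $\Lambda'(\infty)$ denotes the limit. If $\Lambda$ is twice continuously differentiable near 0 and $\Lambda''(0)>0$, then $\log\delta^*/\log\delta\to2$ as $\delta\downarrow1$.*

Convergence is in total variation, so the conclusion holds under arbitrary interference. An analyst who wishes to report on a program of size $\delta$ cannot exclude any part of the CPS curve over $[1,\delta^*)$.

For example, let the observed treatments be independent fair coins and let $\delta=2$. The CPS predicts coverage $2/3$. The program can produce any coverage from $0.5$ to about $0.82$, and $\delta^*\approx4.6$. For $\delta\ge4$, it can produce full coverage.

### 4.3 Strongly dependent treatments

A shared random effect keeps $S/M$ random as $M$ grows. Informative bounds can then be obtained by capping peer influence. Write $z^{[c]}=cz/(1-z+cz)$ for the probability whose odds are $c$ times those of $z$.

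**Assumption 5.** (Bounded peer influence) For a known $\beta\ge0$ and every $j$, there is $z_j=z_j(X,U)\in[0,1]$ such that
$$z_j\le\mathbb P(A_j=1\mid A_{-j},X,U)\le z_j^{[e^\beta]}.$$

The case $\beta=0$ means that there are no peer effects.

**Theorem 3.** *Let $\pi_M=\int b_z\,dG(z)$, where $b_z$ is the law of $M$ independent Bernoulli$(z)$ variables and $G$ has a density bounded above and away from zero on $(0,1)$. Impose Assumptions 1 and 5, with or without Assumptions 2 and 3. For every continuous nondecreasing $\chi$, the sharp bounds on $\mathbb E\chi(S^\delta/M)$ converge to*
$$\int\chi(z)\,dG(z)\qquad\text{and}\qquad\int\chi\big(z^{[\delta e^\beta]}\big)\,dG(z).$$
*In contrast, the CPS value converges to $\chi(1)$.*

Under shared context the CPS therefore approaches the policy that treats everyone. The program can at most multiply the odds of a cluster's coverage by $\delta e^\beta$.

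## 5 Nonparametric efficient estimation

### 5.1 Efficient influence functions

We now estimate the bounds that do not use Assumption 3. We treat $\overline F(\theta)$, and the lower bound follows on replacing $\mu$ by $-\mu$.

Let $\mu_\lambda=N_\theta/M+\lambda^\top(\ell-\rho)$, with $\lambda=0$ if Assumption 4 is not imposed. Let $D$ bound the range of $\mu_\lambda$, and put $B=\delta^{\bar M}D$. For any conditional mass function $\hat p$, let $\omega_{\hat p}$ be the minimizer of (2) that has the smallest Euclidean norm, with $(\hat p,\mu_\lambda)$ in place of $(p,\mu)$. Define
$$\psi(O;\hat p,\lambda)=\mu_\lambda(X,W)+\delta^S\omega_{\hat p}(X,W)^2,\qquad d^2(\hat p,p)=\mathbb E\sum_w\frac{\{\hat p_X(w)-p_X(w)\}^2}{\hat p_X(w)+p_X(w)}.$$
The distance $d$ is equivalent to the root mean squared Hellinger distance.

**Proposition 2.** (Efficient influence function) *For every $\hat p$,*
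$$0\le\mathbb E\psi(O;\hat p,\lambda)-\Psi(\mu_\lambda)\le4B\,d^2(\hat p,p),\qquad \|\psi(\cdot;\hat p,\lambda)-\psi(\cdot;p,\lambda)\|_2\le4B\,d(\hat p,p).$$
*At every observed law, $\Psi(\mu_\lambda)$ is pathwise differentiable in the nonparametric model, with efficient influence function $\psi(O;p,\lambda)-\Psi(\mu_\lambda)$.*

Bounds defined by linear programs usually need a margin condition to be smooth. None is needed here, because the objective in (2) is quadratic and its constraints do not involve $p$.

### 5.2 Proposed estimator and large-sample properties

We use cross-fitting (Chernozhukov et al., 2018).

1. Split the clusters into a fixed number $L\ge2$ of equal folds $\mathcal D_1,\dots,\mathcal D_L$.
2. Using the data outside $\mathcal D_l$, fit a multiclass regression $\hat p_l$ of $W$ on $X$. Under Assumption 4, also choose $\hat\lambda_l\in[0,\bar\lambda]^k$, for a fixed $\bar\lambda$.
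3. Compute $\widehat\Psi(\theta)=n^{-1}\sum_l\sum_{i\in\mathcal D_l}\psi(O_i;\hat p_l,\hat\lambda_l)$.

Without Assumption 2, each quadratic program has $(M+1)^2$ variables, and no model for the full treatment vector is required.

Let $R$ be the length of a fixed interval that contains all possible scores, and put $\Delta_n=R\{L\log(1/\alpha)/(2n)\}^{1/2}$. Given a fixed finite grid, let $\widehat Q$ be the largest grid point such that $\widehat\Psi+\Delta_n<q$ at that point and at all smaller grid points. Set $\widehat Q=-\infty$ if there is none.

**Theorem 4.**

*(a) (Validity) For every $n$ and every choice of learners,*
$$\mathbb P\{\overline F(\theta)\le\widehat\Psi(\theta)+\Delta_n\}\ge1-\alpha,\qquad\mathbb P(\widehat Q\le\underline Q)\ge1-\alpha.$$

*(b) (Efficiency) If $\hat\lambda_l=\lambda$ is fixed and $d(\hat p_l,p)=o_{\mathbb P}(n^{-1/4})$ for every $l$, then*
$$\sqrt n\{\widehat\Psi(\theta)-\Psi(\mu_\lambda)\}\overset{d}{\to}N\big(0,{\rm Var}\,\psi(O;p,\lambda)\big).$$
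*This variance is the efficiency bound, and the sample variance of the scores estimates it consistently.*

*(c) (Quantile scale) Suppose that Assumption 4 is not imposed, and use the multiples of $n^{-1/2}$ in $[-b,b]$ as the grid, where $|\underline Q|<b$. Suppose that $\overline F(\theta)\le q-c(\underline Q-\theta)$ on $[-b,\underline Q]$ for some $c>0$, and that $d(\hat p_l,p)=O_{\mathbb P}(n^{-1/4})$ uniformly over the grid. Then $(\underline Q-\widehat Q)_+=O_{\mathbb P}(n^{-1/2})$.*

With $\lambda=0$, part (b) is efficient estimation of the sharp bound itself. Part (a) needs no outcome density, so it also covers discrete outcomes such as grades.

## 6 Discussion

The CPS is the stationary law toward which a program moves, but the program may stop short of it or overshoot it. Theorem 1 determines the possibilities exactly, and Theorem 2 explains them in large clusters. The proofs of these two theorems use only that $\xi$ is positive and, under Assumption 2, nondecreasing in $a$. They therefore also cover programs with person-specific odds ratios.

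Some questions remain open. We have not established efficient estimation under Assumption 3, where the bounds are not smooth in the outcome regression, or with an estimated multiplier $\lambda$. The confidence limits in Theorem 4(a) stay valid in both cases. The bounds under Assumption 5 are obtained only in the limit of large clusters. Finally, Definition 1 assumes that the program leaves the context unchanged and that peer effects follow a stationary joint law. Other equilibrium concepts would need a separate analysis.

## Appendix: Proofs

We use two standard facts on $\{0,1\}^M$.

- Under a log-supermodular mass function, nondecreasing functions are nonnegatively correlated (Fortuin et al., 1971).
- Let $\nu$ and $\nu'$ be measures of equal total mass with $\nu(E)\le\nu'(E)$ for every increasing set $E$. Then they have a coupling supported on $\{a\le a'\}$ (Strassen, 1965).

By the first fact, for log-supermodular $r$, any $\delta>1$ and any increasing set $E$,
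$$T_\delta r(E)-r(E)={\rm Cov}_r(\mathbb I_E,\xi)/\mathbb E_r\xi\ge0. \tag{3}$$

### A.1 Proof of Theorem 1

Let $p_U$ be the law of $W$ given $(X,U)$, and put $Z=\mathbb E(\delta^S\mid X,U)$. By Assumption 1 and Definition 1, the law of $\{A^\delta,Y(A^\delta)\}$ given $(X,U)$ has density $\delta^S/Z$ with respect to that of $(A,Y)$. Hence $W^\delta$ has conditional law $T_\delta p_U=\xi p_U/Z$. Under Assumption 3, $Y(\bullet)$ is independent of $A^\delta$ given $X$, which gives the stated forms of $\mu$.

*Part (a), necessity.* Each $g_e$ is continuous and concave. Hence the set of pairs $(p,H)$ with $H\in\mathcal H(p)$ is compact and convex. It is therefore enough to prove that $T_\delta p_U\in\mathcal H(p_U)$, and then average over $U$.

The measures
$$\nu=p_U(1-\xi/Z)_+,\qquad\nu'=p_U(\xi/Z-1)_+$$
have equal mass, and $\nu'-\nu=T_\delta p_U-p_U$. They are supported on $\{\xi<Z\}$ and $\{\xi>Z\}$, respectively. Let $f$ be a coupling of them.

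Under Assumption 2, (3) and Strassen's theorem allow us to couple their treatment vectors so that $a\le a'$. We then draw the remaining coordinates from their conditional laws. In either case $f$ is supported on edges. For $f_e>0$, put
$$r_e=\frac{f_e}{1-\xi/Z},\qquad r'_e=\frac{f_e}{\xi'/Z-1}.$$
These masses sum to $p_U(w)$ at each state with $\xi(w)\ne Z$, and to zero at the other states. Also
$$g_e(r_e,r_e')=\frac{(\xi'-\xi)f_e}{\xi(\xi'/Z-1)+\xi'(1-\xi/Z)}=f_e.$$
Thus (1) holds.

*Part (a), sufficiency.* Choose $(f,r,r')$ satisfying (1). The constraints are semialgebraic, so this choice can be made measurably in $X$. Since $g_e$ is homogeneous of degree one, we may shrink $(r_e,r_e')$ until $f_e=g_e(r_e,r_e')$.

Let $U$ take one value for each edge, with joint masses $r_e$ at $w$ and $r'_e$ at $w'$. Let it also take one value for each state, carrying the mass left over at that state. The tilt leaves a one-state context unchanged. In context $e$, it increases the mass at $w'$ by
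$$(r_e+r_e')\frac{\xi'r_e'}{\xi r_e+\xi'r_e'}-r_e'=f_e.$$
So $W^\delta$ has law $H$. Laws supported on one vector, or on two comparable vectors, are log-supermodular. Hence Assumption 2 holds when it is imposed.

It remains to build potential outcomes. Draw $U$ given $(X,W)$, independently of the rest of $O$. Given $(X,U)$, draw each $Y(a)$ from the law of $Y$ given $(X,U,A=a)$, independently over $a$ and independently of $A$. Where this law is undefined, use the law given $(X,A=a)$, or any fixed law if $\pi(a)=0$. This reproduces the observed law and satisfies Assumption 1. If $W=A$, these draws do not depend on $U$, so Assumption 3 holds as well.

*Part (b).* For $r_e,r'_e>0$, the definitions give
$$g_e(r_e,r'_e)\,(\mu'-\mu)_+=\frac{c_e^2}{(\xi r_e)^{-1}+(\xi'r_e')^{-1}}. \tag{4}$$
If $\omega$ is feasible in (2), then $c_e\le\omega+\omega'$. By the Cauchy–Schwarz inequality, (4) is at most $\xi r_e\omega^2+\xi'r_e'\omega'^2$. Summing over edges and using (1) gives $\sum_w(H-p)\mu\le V(p,\mu)$.

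For the converse, truncating $\omega$ to $[0,\max_ec_e]$ preserves the edge constraints and does not increase the objective. So a minimizer exists, and it remains a minimizer when the constraint $\omega\ge0$ is dropped. The edge constraints are linear, so there are multipliers $\gamma_e\ge0$ with
$$p(w)\xi(w)\omega(w)=\sum_{e\ni w}\gamma_e,\qquad\gamma_e(\omega+\omega'-c_e)=0.$$
If $\gamma_e>0$, then $\omega,\omega'>0$. Hence $c_e>0$ and $\mu'>\mu$. On these edges put
$$r_e=\frac{\gamma_e}{\xi\omega},\qquad r'_e=\frac{\gamma_e}{\xi'\omega'},\qquad f_e=g_e(r_e,r_e'),$$
and use zero on the other edges. The first multiplier identity gives (1). By (4), $f_e(\mu'-\mu)=\gamma_e(\omega+\omega')$. Summing over edges gives $\sum_wp\xi\omega^2=V(p,\mu)$.

*Part (c).* The kernels in part (a) form a bounded, closed, convex subset of $L_2$, which is weakly compact. Hence the attainable values of $(\mathbb E\mu(X,W^\delta),\mathbb E\ell(X,S^\delta))$ form a compact convex set $\mathcal C$. By part (b) and measurable selection, $\Psi$ gives its support function. The upper endpoint under Assumption 4 is
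$$\max_{(x_0,x)\in\mathcal C}\ \inf_{\lambda\ge0}\{x_0+\lambda^\top(x-\rho)\}.$$
The minimax theorem allows the two operations to be exchanged, which gives the stated formula. The lower endpoint is symmetric, and convexity gives all values in between.

Finally, a quantile is at most $\theta$ exactly when $F(\theta)\ge q$. This holds in some model if and only if $\overline F(\theta)\ge q$. It holds in every model if and only if $\underline F(\theta)\ge q$. ∎

*Proof of Remark 1.* A law on two vectors $a\le a'$ is a limit of Ising laws with nonnegative interactions. Apply diverging fields to the coordinates where the vectors agree. Apply diverging interactions among the other coordinates, with one finite field to fix the ratio of the two masses. One-point laws are such limits too.

Replace each of the finitely many extremal contexts by such an approximation, and multiply its weight by $1-\epsilon$. At newly charged treatment vectors, use the observed conditional law of the state. For close enough approximations, the unused mass is at least $\epsilon p/2$.

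The unused treatment law is then strictly positive, so it is a mixture of strictly positive product laws. Indeed, it remains positive after inverting the operation that flips each coordinate independently with a small probability. Use these product laws as further contexts. Their total weight is $\epsilon$, and we let $\epsilon\downarrow0$. ∎

### A.2 Proof of Proposition 1

(a) Condition on $X$, and let $\tilde{\mathbb E}$ denote expectation after reweighting by $\delta^S/Z_0$. Put $\zeta=Z_0/Z$. The program expectation of a function $\varphi$ of $(A,Y)$ is $\tilde{\mathbb E}(\zeta\varphi)$, and its CPS value is $\tilde{\mathbb E}\varphi$. We have
$$\tilde{\mathbb E}\zeta=1,\qquad\tilde{\mathbb E}\zeta^2=Z_0\,\mathbb E(1/Z)=Z_0\,\mathbb E\delta^{-S^\delta}=1+\kappa.$$
So $\kappa$ is the variance of $\zeta$ under the reweighted law. The Cauchy–Schwarz inequality gives the bound, since $N_\theta/M\in[0,1]$. If $\kappa=0$, then $\zeta=1$. Conversely, under the CPS, $\mathbb E\delta^{-S^\delta}=1/Z_0$.

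(b) For a log-supermodular density, marginals are log-supermodular and nondecreasing functions are nonnegatively correlated. Moreover, the conditional expectation of a nondecreasing function of one block is nondecreasing in the other block (Karlin and Rinott, 1980).

Multiplying the joint density by $\delta^{s(a)}$ preserves log-supermodularity, and turns the conditional law of $A$ into $T_\delta\pi_U$. Thus $Z$ and $\bar\mu(U)=\sum_aT_\delta\pi_U(a)\mu(a)$ are both nondecreasing in $U$. The CPS value is $\mathbb E(Z\bar\mu)/\mathbb EZ$, which is therefore at least the program value $\mathbb E\bar\mu$.

The lower bound follows from (3). Since $\pi$ is log-supermodular, a constant $U$ and $U=A$ both satisfy the hypothesis. They attain the two ends. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

*Theorem 2(a).* By the proof of Theorem 1, $H$ is generated by a finite context $U$. Given $U$, couple $W\sim p_U$ and $W'\sim T_\delta p_U$ admissibly, using (3) if Assumption 2 is imposed. Then
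$$e^{\iota_H(W')-\iota_p(W)}=\frac{H(W')Z}{p(W')\xi(W')}\cdot\frac{\xi(W)}{Z}.$$
The first factor has expectation $\mathbb E\sum_wp_U(w)H(w)/p(w)=1$. The second factor also has expectation 1. By the Cauchy–Schwarz inequality,
$$\mathbb E\exp[\{\iota_H(W')-\iota_p(W)\}/2]\le1.$$
Markov's inequality gives the tail bound, and Jensen's inequality gives the divergence bound.

*Theorem 2(b).* Let $\Gamma$ be the coupling and put $\eta=e^{-u/2}$. Call a pair $e=(w,w')$ with $\Gamma(e)>0$ *good* if
$$\frac{H(w')\xi(w)}{p(w')\xi(w')}\le\eta^2\qquad\text{and}\qquad H(w')\ge\eta\,p(w').$$
The first condition fails with probability at most $\epsilon$, and the second with probability at most $\eta$. A good pair has $\xi/\xi'\le\eta$, so it is an edge.

On good pairs, put
$$r_e=(1-\eta)\Gamma(e),\qquad r'_e=\eta\,\Gamma(e)\,p(w')/H(w').$$
The total mass used at any state $w$ is at most $(1-\eta)p(w)+\eta p(w)$. Also $\xi r_e/(\xi'r_e')\le\eta$. Therefore
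$$g_e(r_e,r_e')=r_e\,\frac{1-\xi/\xi'}{1+\xi r_e/(\xi'r'_e)}\ge(1-\eta)^3\,\Gamma(e).$$
So $f_e=(1-\eta)^3\Gamma(e)$ on good pairs, with $f_e=0$ elsewhere, defines a member of $\mathcal H(p)$. Since $H=p+\sum_e\Gamma(e)(\mathbf 1_{w'}-\mathbf 1_w)$, with the sum over all pairs, the distance of this member from $H$ is at most
$$\sum_e\{\Gamma(e)-f_e\}\le\epsilon+\eta+3\eta.\qquad∎$$

*Corollary 1.* By strict convexity, $K$ decreases strictly up to $h$ and increases strictly afterwards. Hence $K(v)<K(0)$ exactly for $0<v<v^*$.

By Chernoff's bound and the differentiability of $\Lambda$, $S/M\to\Lambda'(v)$ in probability under $H_v=T_{e^v}\pi_M$. It follows that $\iota_{H_v}/M\to K(v)$ in $H_v$-probability.

For $0<v<v^*$, apply Theorem 2(b) with $u=M\{K(0)-K(v)\}/2$. When an ordered coupling is required, (3) supplies one. The distance tends to zero. The case $v=0$ is immediate.

For the converse, Chernoff's bound gives, for $v>h$,
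$$\tilde p(S/M\ge x)\le\exp[-M\{K(v)+(v-h)(x-\Lambda'(v))+o(1)\}].$$
The same bound holds for $\tilde p(S/M\le x)$ when $v<h$. For $x>\Lambda'(v^*)$, take $v=v^*$, or a large $v$ if $v^*=\infty$. For $x<\Lambda'(0)$, take $v=0$.

Let $E$ be the event that $S/M$ is at least a fixed positive distance from $[\Lambda'(0),\Lambda'(v^*)]$. These bounds show that $\tilde p(E)\le e^{-M\{K(0)+c\}}$ for some $c>0$ and all large $M$. For any $H\in\mathcal H(\pi_M)$,
$$H(E)\le H[\iota_H>M\{K(0)+c/2\}]+e^{-cM/2}.$$
The first term tends to zero uniformly in $H$, by Theorem 2(a) with $u=cM/4$. For $v\notin[0,v^*]$, the law $H_v$ concentrates on such an event $E$. So its distance from $\mathcal H(\pi_M)$ tends to one.

Finally, for each fixed $x$, $K(xh)=\Lambda''(0)(x-1)^2h^2/2+o(h^2)$ as $h\downarrow0$. This gives $v^*/h\to2$. ∎

### A.4 Proof of Theorem 3

Tilting makes the count stochastically larger in every context, and $U=A$ leaves it unchanged. The lower bound is therefore $\mathbb E\chi(S/M)$, which tends to $\int\chi\,dG$.

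For the upper bound, put $c=\delta e^\beta$ and condition on $U$. The probability of treatment given earlier coordinates is an average of the full conditional probabilities. Coupling one coordinate at a time shows that $A$ dominates independent Bernoulli$(z_j)$ variables. In the same way, $A^\delta$ is dominated by independent Bernoulli$(z_j^{[c]})$ variables.

Let $\bar z$ be the average of the $z_j$. The map $z\mapsto z^{[c]}$ is increasing and concave. By Chebyshev's inequality and uniform continuity,
$$\mathbb E\{\chi(S^\delta/M)\mid U\}\le\chi(\bar z^{[c]})+o(1)\le\mathbb E[\chi\{(S/M)^{[c]}\}\mid U]+o(1),$$
uniformly in $U$. Averaging over $U$ gives the upper limit.

If $\beta=0$, the contexts $b_z$ attain this limit. If $\beta>0$, put $z'=z^{[e^\beta]}$ and use the contexts
$$r_z\propto\max(b_z,\ b_{z'}/M).$$
The logarithm of $r_z$ is a convex function of $s$ whose slopes lie between ${\rm logit}\,z$ and ${\rm logit}\,z+\beta$. So Assumptions 2 and 5 hold.

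The normalizing constant is at least one, and the law of $z'$ has a bounded density with respect to $G$. Hence, for some constant $C$,
$$\int r_z\,dG\le(1+C/M)\pi_M.$$
Give these contexts total weight $(1+C/M)^{-1}$, and assign the remaining mass to one-point contexts. Drawing the context given $A$ alone, as in Section A.1, preserves Assumption 3.

For each $z\in(0,1)$,
$$M\left\{\frac{1+(\delta-1)z}{1+(\delta-1)z'}\right\}^M\to0.$$
So $T_\delta r_z$ approaches $T_\delta b_{z'}=b_{z^{[c]}}$ in total variation. Dominated convergence shows that the upper limit is attained.

Finally, $\mathbb P(S=s)\asymp1/(M+1)$ uniformly in $s$. Under the CPS, $M-S$ therefore has a geometric tail, and $S/M\to1$. ∎

### A.5 Proofs of Proposition 2 and Theorem 4

*Proposition 2.* Fix $X$, and write $\omega=\omega_p$ and $\hat\omega=\omega_{\hat p}$. By the truncation argument in Section A.1, both lie in $[0,\sqrt D]$. They minimize their objectives over the same convex set. The first-order conditions give
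$$\mathcal E:=\sum p\xi(\hat\omega^2-\omega^2)\ge\sum p\xi(\hat\omega-\omega)^2,\qquad \hat{\mathcal E}:=\sum\hat p\xi(\omega^2-\hat\omega^2)\ge\sum\hat p\xi(\hat\omega-\omega)^2.$$
Put $\mathcal S=\sum(p+\hat p)\xi(\hat\omega-\omega)^2$, and let $d_X^2$ be the sum inside the definition of $d^2$. Since $\xi(\hat\omega+\omega)^2\le4B$, the Cauchy–Schwarz inequality gives
$$\mathcal S\le\mathcal E+\hat{\mathcal E}=\sum(p-\hat p)\xi(\hat\omega-\omega)(\hat\omega+\omega)\le(4Bd_X^2\,\mathcal S)^{1/2}.$$
Hence $\mathcal S\le4Bd_X^2$ and $0\le\mathcal E\le4Bd_X^2$. Moreover,
$$\sum p\xi^2(\hat\omega^2-\omega^2)^2\le4B\mathcal S\le16B^2d_X^2.$$
Averaging over $X$ proves the two inequalities.

Now let $d\mathbb P_\epsilon=(1+\epsilon\varphi)\,d\mathbb P$, where $\varphi$ is bounded and has mean zero. Apply the first inequality under $\mathbb P_\epsilon$, with $p$ in the role of the estimate. The functional at $\mathbb P_\epsilon$ equals $\mathbb E_\epsilon\psi(O;p,\lambda)+O(\epsilon^2)$. Its derivative at zero is therefore $\mathbb E\{\psi(O;p,\lambda)\varphi\}$, which identifies the efficient influence function. ∎

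*Theorem 4(a).* Let $\widehat\Psi_l$ be the average over fold $l$. Given the other folds, its mean is at least $\Psi(\mu_{\hat\lambda_l})\ge\overline F(\theta)$. By Hoeffding's lemma, for $x>0$,
$$\mathbb E\exp[x\{\overline F(\theta)-\widehat\Psi_l\}]\le\exp\{x^2R^2L/(8n)\}.$$
By convexity of the exponential, the same bound holds for $\widehat\Psi$. Chernoff's inequality gives the first claim.

If $\widehat Q>\underline Q$, then $\widehat\Psi+\Delta_n<q$ at the first grid point above $\underline Q$. This point is nonrandom and has $\overline F\ge q$. The second claim therefore follows from the first.

*Theorem 4(b).* Condition on the training data for fold $l$. By Proposition 2, replacing $\hat p_l$ by $p$ changes the fold average by a term with mean $O(d^2)$ and standard deviation $O(d/\sqrt n)$. Both are $o_{\mathbb P}(n^{-1/2})$. The central limit theorem then gives the limit law. The scores are bounded and converge in $L_2$, so their sample variance is consistent.

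*Theorem 4(c).* Fix $\epsilon>0$. With probability at least $1-\epsilon$, the conditional biases of all folds at all grid points are at most $C_0n^{-1/2}$, for some constant $C_0$. Consider a grid point with $x=\underline Q-\theta\ge Cn^{-1/2}$, where $C$ is large.

If $\widehat\Psi(\theta)+\Delta_n\ge q$, then some fold average exceeds its conditional mean by at least $cx/2$. By Hoeffding's inequality, this has probability at most $Le^{-c'nx^2}$, for a constant $c'>0$. The sum over all such grid points is at most $L\sum_{j\ge\lfloor C\rfloor}e^{-c'j^2}$, which is below $\epsilon$ for large $C$. Hence, for all large $n$, $\widehat Q\ge\underline Q-(C+1)n^{-1/2}$ with probability at least $1-2\epsilon$. ∎
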